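# Exact Steiner Tree Sampling in $(2+\varepsilon)^k\,\mathrm{poly}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed infection can be reconstructed by sampling directed Steiner trees whose terminals are the nodes known to be infected. The task is to draw such a tree from a Markov chain with probability proportional to the product of its transition probabilities. Xiao, Aslay and Gionis state that loop-erased random walk does this. We show that it does not, and that no polynomial-time algorithm does unless NP = RP.

We then solve the problem for every finite chain. With $k$ terminals, our algorithm samples exactly from the target distribution in expected time $3^k$ times a fixed polynomial in the input length. For every fixed $\varepsilon>0$ it can also run in expected time $(2+\varepsilon)^k$ times a polynomial. Up to $\varepsilon$, this is the base of the fastest known algorithms for finding a single minimum Steiner tree. Within the same bounds we approximate the total weight of the Steiner trees, and we sample linear-threshold cascades conditioned on the observed infections.

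## I. Introduction

When an infection or a rumor spreads through a network, usually only some of the affected nodes are reported. One way to recover the others is to generate many cascades that explain the reports and record how often each node appears. Xiao, Aslay and Gionis [1] formalized this as sampling a directed Steiner tree $T$ of a Markov chain with probability proportional to $w(T)=\prod_{e\in T}w(e)$.

Their main result [1, Theorem 2] asserts that loop-erased random walks from the terminals (LERW) produce this distribution. The assertion is false. On the complete graph with four nodes and one terminal, LERW returns the one-edge tree with probability $1/2$, while the target probability is $9/17$. On larger graphs the two distributions can be almost disjoint, and resampling then needs exponentially many trees. Moreover, the problem is NP-hard when the number $k$ of terminals is unrestricted.

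We give a sampler with exactly the target distribution whose running time is exponential only in $k$. It builds trees from smaller forests, as dynamic programs for minimum Steiner trees do. Those programs can ignore overlaps between the pieces, because an overlapping union contains a tree that is no more expensive. A sampler cannot, because overlapping unions distort the weights. We therefore keep a small random pool of actual forests in each cell of the table and test every union. A correlation inequality shows that $O(n)$ forests per cell give constant relative variance on an $n$-node chain, although there are exponentially many cells and the pools are reused.

The contributions are the following.

- We show that sampling Steiner trees, even approximately and from reversible chains, is at least as hard as finding a minimum Steiner tree with the same terminals (Section III).
- We give an exact sampler, and an approximation scheme for the total weight, with running time $(2+\varepsilon)^k$ times a polynomial (Section IV).
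- We quantify the error of LERW and apply the new sampler to infection cascades (Section V).

## II. Related work

**Cascade reconstruction.** NetFill [2] recovers hidden infections through binary decisions, whereas [1] estimates probabilities by sampling. Our analysis uses the live-edge description of the linear threshold model, due to Kempe, Kleinberg and Tardos [3]. Exact computation of influence in that model is #P-hard [4]. In the independent cascade model, the infection probability of one node is a two-terminal reliability, which Feng, Fu and Guo [5] approximate in polynomial time.

**Steiner trees.** A minimum Steiner tree can be found in time $3^kn^{O(1)}$ [6], and in time $2^kn^{O(1)}$ for small integer costs [7]. Fuchs et al. [8] obtain base $2+\varepsilon$ for arbitrary costs by adding small subtrees one at a time. Vygen [9] obtains $2^kn^{O(\log k)}$ using partial solutions with logarithmically many attachment nodes. Our decomposition combines these two ideas.

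Following the recent refutations of the Exponential Time Hypothesis, Hajiaghayi and Mittal [10] find minimum Steiner trees in time $2^{o(n)}$, and count trees by cost in that time on sparse graphs. These bounds are in terms of $n$, not $k$. The Set Cover Conjecture, which concerns sets of bounded size, has also been refuted [11]. We use neither hypothesis.

**Sampling trees.** Wilson's algorithm [12] samples weighted spanning trees. The TRIM algorithm of [1] prunes its output, which introduces a determinant factor into the distribution [1, Theorem 1]. We know of no earlier sampler for the target distribution with running time $f(k)$ times a polynomial.

Reusing samples inside a dynamic program is an established technique. It appears in approximate counting for automata [13], grammars [14] and reliability [5], and in divide-and-conquer sequential Monte Carlo [15]. Expanding a second moment over the places where two derivations coincide follows [14], [16]. What we add is an inequality that controls this expansion under the global constraint of being a tree, and a decomposition to which it applies. The passage from counting to exact sampling uses the rejection method of Jerrum, Valiant and Vazirani [17] and the mixture method of Göbel, Liu, Manurangsi and Pappik [18].

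## III. Problem definition

**Infection cascade model.** In a contact graph $G=(V,E,p)$, node $v$ infects node $u$ with weight $p_{vu}$. Write $p(u)=\sum_v p_{vu}$. As in [1], we reverse the edges, so that each node points to the node that infected it.

A *chain* is a directed graph $\tilde G=(V,\tilde E,w)$ with positive rational weights such that
$$\sum_v w(u,v)\le 1\qquad\text{for all }u\in V. \tag{1}$$
The chains of [1] have $w(u,v)=p_{vu}/p(u)$ and satisfy (1) with equality. We do not assume reciprocity, irreducibility or reversibility. Loops lie in no tree and are discarded. For an edge set $F$ let $w(F)=\prod_{e\in F}w(e)$.

A *forest* is an edge set with no directed cycle in which every node has at most one outgoing edge. Its *roots* are the nodes with an incoming edge and no outgoing edge. Its *leaves* are the nodes with an outgoing edge and no incoming edge.

**Observation model.** We are given a source $r$ and a nonempty set $X\subseteq V\setminus\{r\}$ of infected nodes, the *terminals*. Nodes that the tree must avoid are deleted, which preserves (1).

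A *Steiner tree* is a forest that has $r$ as its only root, contains every terminal, and has only terminals as leaves. Let $\Omega$ be the set of Steiner trees. It is nonempty exactly when every terminal has a path to $r$, which we assume. Put
$$Z=\sum_{T\in\Omega}w(T),\qquad \pi(T)=w(T)/Z .$$

**Problem 1** (Random Steiner Tree [1, Problem 3]). *Given $\tilde G$, $r$ and $X$, sample from $\pi$.*

Throughout, $n=|V|$, $k=|X|$, and $L\ge n+|\tilde E|$ is the bit length of the input. The product $D$ of the denominators of the weights is at most $2^L$. Running times count bit operations, and algorithms use fair random bits.

**Complexity of Problem 1.** The dependence on $k$ is unlikely to be polynomial.

**Lemma 1.** *Suppose that one can sample within total variation distance $1/2$ of $\pi$ in expected time $f(k)L^{O(1)}$, for irreducible reversible chains with equality in (1). Then a minimum Steiner tree on $k+1$ terminals in an unweighted undirected graph can be found with probability at least $2/5$ in expected time $f(k)n^{O(1)}$. In particular, a polynomial-time sampler implies NP = RP.*

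*Proof.* Take a connected graph on $n$ nodes, choose one terminal as $r$, and let $M=10n^n$. Give both directions of each edge weight $1/M$. For each node $v$ add a node $z_v$ with $w(v,z_v)=1-\deg(v)/M$ and $w(z_v,v)=1$. This chain has the stated properties.

No Steiner tree contains $z_v$, since it would then contain both edges at $z_v$, which form a cycle. Hence $w(T)=M^{-|T|}$ for all $T\in\Omega$, and $|\Omega|\le n^n$. The trees that are not minimum thus have total probability at most $1/10$. The last claim follows because unweighted Steiner Tree is NP-complete [19, Problem ND12]. ∎

Condition (1) cannot simply be dropped either. If every edge has weight $M$, then sampling with one terminal finds a longest path to $r$.

## IV. Random Steiner-tree sampling

For an integer $1\le s\le k$ define
$$\Phi(s)=n^{\log_2(k/s)}\sum_{j=0}^{s}\binom kj2^{k-j}.$$

**Theorem 1.** *For every chain and every $1\le s\le k$:*

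*(a) Problem 1 can be solved exactly in expected time $\Phi(s)L^{O(1)}$.*

*(b) For $0<\alpha<1$, the total weight $Z$ can be estimated within relative error $\alpha$, with probability at least $15/16$, in time $\Phi(s)(L/\alpha)^{O(1)}$.*

*The hidden constants are absolute. In particular, $\Phi(s)$ may be replaced by any of*
$$3^k,\qquad 2^kn^{\log_2k},\qquad (2+\varepsilon)^kn^{2\log_2(1/\varepsilon)}\quad(0<\varepsilon\le1).$$

We first arrange that **terminals have no incoming edges**. For each terminal $x$, add a node $x'$ and an edge $(x',x)$ of weight 1, and make $x'$ the terminal in place of $x$. This gives a weight-preserving bijection of Steiner trees. It at most doubles $n$, so it multiplies $\Phi(s)$ by at most $k$. In the rest of this section, $n$ and $L$ refer to the new instance.

### A. A correlation inequality

Let each node $u$ independently select at most one outgoing edge, selecting $(u,v)$ with probability $w(u,v)$. This is possible by (1). A node *reaches* a set $B$ if the walk from it along selected edges visits $B$, possibly at time zero. Define
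$$Z(B,C)=\Pr(\text{every node of }C\text{ reaches }B).$$
This quantity can only decrease when $C$ grows.

Let $\mathcal F(B,C)$ consist of the forests that are unions of paths, one from each node of $C$ to $B$, where each path meets $B$ only in its last node. The event above holds exactly when all edges of some $R\in\mathcal F(B,C)$ are selected, and this $R$ is then unique. Therefore
$$Z(B,C)=\sum_{R\in\mathcal F(B,C)}w(R). \tag{2}$$
In particular $Z=Z(\{r\},X)\le1$, and $\pi(T)\ge w(T)\ge2^{-L}$ for all $T\in\Omega$.

**Lemma 2.** *For node sets $A,B,C$ and $B'\subseteq C$,*
$$Z(B,C)\,Z(B',A)\le Z(B,C\cup A).$$

*Proof.* Fix $R\in\mathcal F(B,C)$, and let $U$ consist of $B$ and the tails of the edges of $R$. Then $B'\subseteq C\subseteq U$. So the event that every node of $A$ reaches $U$ has probability at least $Z(B',A)$.

This event depends only on the selections of nodes outside $U$. It is therefore independent of the event that $R$ is selected. When both occur, every node of $C\cup A$ reaches $B$. Sum over $R$ and use (2). ∎

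Call a nonempty forest $F$ *grounded* if all its leaves are terminals. Write $B(F)$ for its set of roots and $S(F)$ for its set of leaves, which are all the terminals it contains. The Steiner trees are the grounded forests with $B(F)=\{r\}$ and $S(F)=X$. Put
$$z(F)=Z(B(F),S(F)).$$

A subset $P\subseteq F$ is *closed in $F$* if, whenever $(u,v)\in P$, every edge of $F$ entering $u$ is also in $P$. The next lemma bounds the effect of replacing several closed subsets by arbitrary forests with the same roots and leaves, without checking for overlaps.

**Lemma 3.** *Fix sets $B,S$ and a family $\mathcal A$ of pairwise edge-disjoint grounded forests. Let $\mathcal H$ be the set of grounded forests $H$ with $B(H)=B$ and $S(H)=S$ that contain every member of $\mathcal A$ as a closed subset. Then*
$$\sum_{H\in\mathcal H}w\Big(H\setminus\bigcup\mathcal A\Big)\prod_{P\in\mathcal A}z(P)\le Z(B,S).$$

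*Proof.* Let
$$C=\Big(S\setminus\bigcup_{P\in\mathcal A}S(P)\Big)\cup\bigcup_{P\in\mathcal A}B(P).$$
We claim that $R=H\setminus\bigcup\mathcal A$ belongs to $\mathcal F(B,C)$ for every $H\in\mathcal H$.

Consider the path in $H$ from a node $c\in C$ to its root. It meets $B$ only at its end. Suppose that one of its edges lies in some $P\in\mathcal A$. By closedness, $P$ contains the edge leaving $c$ and all edges of $H$ entering $c$. This is impossible if $c$ is a terminal outside $S(P)$. If instead $c\in B(P')$ for some $P'\in\mathcal A$, then $P'\ne P$, and the two share an edge entering $c$, which is also impossible. So the path lies in $R$.

Conversely, any $e\in R$ lies on the path in $H$ from some leaf $x$. Follow this path backwards from $e$ for as long as its edges are in $R$. We stop either at $x$, which then lies in no $S(P)$, or at a root of some $P$. In both cases $e$ lies on the path from a node of $C$. This proves the claim.

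The map $H\mapsto R$ is injective, so the left side is at most $Z(B,C)\prod_Pz(P)$. Since $B(P)\subseteq C$, one application of Lemma 2 for each $P$ bounds this by
$$Z\Big(B,\,C\cup\bigcup_PS(P)\Big)\le Z(B,S).\qquad∎$$

### B. POOL algorithm

Our first algorithm estimates $Z$. It relies on a fixed rule for taking a grounded forest apart. A *branch* at a root $v$ consists of a top edge $(u,v)$ and all edges on paths into $u$.

Each grounded forest $F$ has at most two *parts* and a coefficient $c(F)$. If $|F|=1$, it has no parts and $c(F)=w(F)$. Otherwise, choose a component of $F$ with the fewest terminals. At its root, choose a branch $H$ with the fewest terminals, and let $e$ be the top edge of $H$. Break ties by a fixed order of the nodes.

1. If $|S(H)|\le s$ and $H\ne F$, the parts are $F\setminus H$ and $H$, and $c(F)=1$.
2. Otherwise the only part is $F\setminus\{e\}$, and $c(F)=w(e)$.

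In all cases $w(F)=c(F)\prod_Pw(P)$, where $P$ ranges over the parts. Let $\mathcal D(F)$ consist of $F$, its parts, their parts, and so on. Induction gives $|\mathcal D(F)|\le2|F|-1<2n$.

Let $a_1\ge\dots\ge a_t$ be the numbers of terminals in the components of a grounded forest. Call the forest *admissible* if
$$a_i>s\quad\text{and}\quad a_i\ge a_{i+1}+\dots+a_t\qquad\text{for all }i<t. \tag{3}$$
Every grounded forest with one root is admissible, and hence so is every Steiner tree.

**Lemma 4.** *An admissible forest $F$ has at most $2+\log_2(k/s)$ roots. If $|F|\ge2$, its parts are admissible and closed in $F$, and their terminal sets partition $S(F)$.*

*Proof.* For $t\ge2$, condition (3) gives $k\ge2^{t-2}(a_{t-1}+a_t)>2^{t-2}s$. This proves the first claim.

A branch is closed. Deleting a branch at a root, or an edge entering a root, also leaves a closed subset and creates no new leaf. In case 2, the tail of $e$ is not a terminal, since otherwise $H=\{e\}$ and case 1 would apply. So the parts are grounded, and their terminal sets partition $S(F)$.

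In case 1, the part $H$ has one root. In $F\setminus H$ the number $a_t$ decreases or disappears, which preserves (3).

In case 2, if $H$ is the only branch at its root, the numbers $a_i$ are unchanged. Otherwise $H\ne F$, so $a=|S(H)|>s$. The number $a_t$ is then replaced by $a_t-a$ and $a$, and $a_t-a\ge a$ by the choice of $H$. Again (3) holds. ∎

Closedness is transitive, so every member of $\mathcal D(F)$ is closed in $F$.

The *type* of an admissible forest is the triple $(B(F),S(F),|F|)$. We write $H\sim F$ if $H$ is admissible and has the same type as $F$. Algorithm 1 assigns a random mass $\mu(F)$ to every admissible forest, and stores only the forests of positive mass.

> **Algorithm 1: POOL**
>
> **Input:** $\tilde G$, $r$, $X$, $s$, and a power of two $N\ge16n$.
>
> For $\ell=1,\dots,n-1$:
>
> 1. For each admissible $F$ with $\ell$ edges whose parts all have positive mass, set $\nu(F)=c(F)\prod_P\mu(P)$, the product being over its parts. All other forests with $\ell$ edges have $\nu(F)=\mu(F)=0$.
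> 2. For each type $q$ with $\ell$ edges, let $m_q$ be the sum of $\nu$ over that type.
>    - If $m_q\le ND^{-\ell}$, set $\mu=\nu$ on this type.
>    - Otherwise let $\tau$ be the least number $2^jD^{-\ell}$, with $j$ an integer, such that $N\tau\ge m_q$. Make $N$ draws. Each returns a forest $F$ of type $q$ with probability $\nu(F)/(N\tau)$, and nothing with the remaining probability. Set $\mu(F)$ to $\tau$ times the number of draws that returned $F$.
>
> **Return** $\hat Z=\sum_{T\in\Omega}\mu(T)$.

Different rounds use independent randomness. Within a round, the draws are only required to be **$2k$-wise independent**, given the earlier rounds. This keeps the number of random bits polynomial, which is needed in Section IV-C.

**Lemma 5.** *POOL can be implemented in worst-case time $\Phi(s)(LN)^{O(1)}$ with $(L+\log N)^{O(1)}$ random bits.*

*Proof.* By induction, all masses in round $\ell$ are integer multiples of $D^{-\ell}$. So, in either case of step 2, each type retains at most $N$ forests. When draws are made we have $j\ge1$ and
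$$\tau<2m_q/N. \tag{4}$$

Let $M_\ell$ be the total $\mu$-mass of round $\ell$. The edge weights sum to at most $n$, so (4) gives $M_1\le2n$ and
$$M_\ell\le2\Big(nM_{\ell-1}+\sum_{i=1}^{\ell-1}M_iM_{\ell-i}\Big).$$
By induction, $M_\ell\le(2n)^{2\ell-1}$, and the same bound holds for the total $\nu$-mass. All numbers therefore have polynomially many bits.

The probabilities of the draws have denominator $N2^j$, a power of two. Each draw can thus be made exactly from one uniform $b$-bit string, for some $b=O(nL+\log N)$ fixed in advance. Take $b$ large enough to label the draws of a round by distinct elements of $\mathrm{GF}(2^b)$. Taking $b=2\cdot3^a$ gives the explicit irreducible polynomial $x^b+x^{b/2}+1$ for this field. In each round, evaluate a uniformly random polynomial of degree less than $2k$ at the labels. The values are uniform and $2k$-wise independent, and at most $2knb$ bits are used in total.

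For $\ell\ge2$, step 1 tries two kinds of candidates. The first is a stored forest together with an edge. The second is a stored forest together with a stored one-root forest that has at most $s$ terminals, the two terminal sets being disjoint. We keep a candidate if the union is admissible and the rule above takes it apart in exactly this way. This test takes polynomial time.

There are $\sum_{j\le s}\binom kj2^{k-j}$ ordered pairs of disjoint terminal sets whose second member has size at most $s$. By Lemma 4, each terminal set has at most $n^{3+\log_2(k/s)}N$ stored forests, and at most $n^2N$ of them have one root. The time bound follows. ∎

**Theorem 2.** *The output of POOL satisfies $\mathbb E\hat Z=Z$ and $\operatorname{Var}\hat Z\le(16n/N)Z^2$.*

*Proof.* Put $\eta=2/N$. Let $F,F'$ have the same type $q$, and let $\mathbb E'$ denote expectation given the earlier rounds. Separating equal from distinct draws and using (4), we get
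$$\mathbb E'\mu(F)=\nu(F),\qquad
\mathbb E'[\mu(F)\mu(F')]\le\nu(F)\big(\nu(F')+\mathbf 1[F=F']\,\eta\,m_q\big). \tag{5}$$
This also holds when no draws are made.

Fix $T\in\Omega$. For admissible $F$, define deterministic numbers by recursion on $|F|$:
$$\tilde g(F)=c(F)\prod_{P\text{ part of }F}g(P),\qquad
\Gamma(F)=\sum_{H\sim F}\tilde g(H),$$
$$g(F)=\tilde g(F)+\mathbf 1[F\in\mathcal D(T)]\,\eta\,\Gamma(F).$$

*Step 1: bounding moments by $g$.* Call a family of admissible forests *separated* if its members have pairwise disjoint terminal sets. Such a family has at most $k$ members, all of different types. We claim that, for separated families $\mathcal P\subseteq\mathcal D(T)$ and $\mathcal Q$,
$$\mathbb E\Big[\prod_{P\in\mathcal P}\mu(P)\prod_{Q\in\mathcal Q}\mu(Q)\Big]\le\prod_{P\in\mathcal P}w(P)\prod_{Q\in\mathcal Q}g(Q), \tag{6}$$
with equality if $\mathcal Q$ is empty.

The claim is trivial if both families are empty. Otherwise, use induction on the largest size $\ell$ of a member, and condition on the rounds before $\ell$. When the product is expanded into indicators of draws, each term involves at most $2k$ draws. Its conditional expectation is therefore the same as with fully independent draws, and it factors over the types.

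Each type occurs at most once in each family. So (5) bounds the conditional expectation by the product obtained from the following replacements, made for the members of size $\ell$:
$$\mu(P)\mapsto\nu(P),\qquad
\mu(Q)\mapsto\nu(Q)+\mathbf 1[Q\in\mathcal D(T)]\,\eta\sum_{H\sim Q}\nu(H).$$

Expand the sums and substitute the definition of $\nu$. Each term is a nonnegative constant times a product as in (6), with all sizes below $\ell$. Both families remain separated, because $H\sim Q$ implies $S(H)=S(Q)$ and because parts partition the terminal set. The first family remains inside $\mathcal D(T)$.

Applying the induction hypothesis to each term turns $\nu(P)$ into $w(P)$, and turns $\nu(Q)$ and $\nu(H)$ into $\tilde g(Q)$ and $\tilde g(H)$. This proves (6). If $\mathcal Q$ is empty, every step is an equality. In particular,
$$\mathbb E\mu(T)=w(T),\qquad \mathbb E[\mu(T)\hat Z]\le w(T)\sum_{H\in\Omega}g(H). \tag{7}$$

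*Step 2: summing $g$.* For every admissible $H$,
$$g(H)=\sum_{\mathcal A}w\Big(H\setminus\bigcup\mathcal A\Big)\prod_{P\in\mathcal A}\eta\,\Gamma(P), \tag{8}$$
where $\mathcal A$ ranges over the families of pairwise edge-disjoint members of $\mathcal D(H)\cap\mathcal D(T)$, including the empty family. The same formula without the family $\{H\}$ gives $\tilde g(H)$. Both statements follow by induction, since a family other than $\{H\}$ is, in a unique way, a union of one such family for each part of $H$.

We show by induction on $|F|$ that $\Gamma(F)\le2z(F)$. Sum the formula for $\tilde g(H)$ over $H\sim F$. Every $P$ that occurs is smaller than $F$, so $\Gamma(P)\le2z(P)$. For each fixed $\mathcal A\subseteq\mathcal D(T)$, Lemma 3 then bounds the sum over $H$ by $(2\eta)^{|\mathcal A|}z(F)$. Hence
$$\Gamma(F)\le(1+2\eta)^{|\mathcal D(T)|}z(F)\le e^{8n/N}z(F)\le2z(F).$$

Now sum (8) over all $H\in\Omega$. Lemma 3 places no restriction on the size of $H$, so the same calculation gives
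$$\sum_{H\in\Omega}g(H)\le e^{8n/N}Z.$$
This holds for every $T$. Summing (7) over $T$ yields $\mathbb E\hat Z=Z$ and $\mathbb E\hat Z^2\le e^{8n/N}Z^2\le(1+16n/N)Z^2$. ∎

Theorem 1(b) follows from Chebyshev's inequality and Lemma 5, with $N$ the least power of two that is at least $256n/\alpha^2$.

### C. Exact sampling algorithm

Our second algorithm grows a tree one edge at a time, starting from $F=\emptyset$. A node other than $r$ is *pending* if it has no outgoing edge in $F$ and is either a terminal or the head of an edge of $F$. Each step adds an edge leaving the first pending node $u$.

For a set $F$ built in this way, let $Z_F$ be the total weight of the Steiner trees containing $F$. Then
$$Z_F=\sum_vZ_{F\cup\{(u,v)\}}.$$
If no node is pending and $Z_F>0$, then $F\in\Omega$ and $Z_F=w(F)$.

For each $(u,v)\in F$, delete all other edges leaving $u$. The result still satisfies (1). By induction on the order in which edges were added, its Steiner trees are exactly the original Steiner trees that contain $F$. So a graph search decides whether $Z_F>0$, and POOL estimates $Z_F$.

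Let $h$ be an integer, chosen below. To *query* a set $F$ with $Z_F>0$, run POOL independently $2h-1$ times with $\alpha=1/(8n)$. The answer $Y_F$ is the larger of $2^{-L}$ and the median output. Call it *accurate* if it is within a factor $e^{\pm1/(4n)}$ of $Z_F$. Since $Z_F\ge2^{-L}$, an answer is inaccurate with probability at most $2^{2h-1}16^{-h}\le4^{-h}$.

> **Algorithm 2: GROW**
>
> Make at most $h$ independent trials of the following form.
>
> 1. Set $F=\emptyset$ and $\rho=1$, and query $\emptyset$.
> 2. While some node is pending, let $u$ be the first one. Query all extensions $F'=F\cup\{(u,v)\}$ with $Z_{F'}>0$. Replace $F$ by one of them, chosen with probability proportional to $Y_{F'}$, and multiply $\rho$ by the probability of this choice.
> 3. With probability $\min\{1,\,w(F)/(2Y_\emptyset\rho)\}$, stop and return $F$.
>
> If all trials fail, return a fixed Steiner tree found by graph search.

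GROW always returns a member of $\Omega$. A trial makes at most $n^2$ queries, so the expected running time is $\Phi(s)(Lh)^{O(1)}$. Let $\pi_h$ be the distribution of the output.

**Lemma 6.** *The total variation distance between $\pi_h$ and $\pi$ is at most $2n^2(0.7)^h$. Both distributions can be computed exactly in time $2^{L^{O(1)}}h^{O(1)}$.*

*Proof.* Suppose first that each answer is drawn conditionally on being accurate. A trial queries each set at most once, so we may fix all its answers in advance.

Each tree $T$ is reached by a unique sequence of at most $n-1$ steps, with some probability $\rho(T)$. The step from $F$ to $F'$ has probability at least $e^{-1/(2n)}Z_{F'}/Z_F$. Multiplying these bounds gives
$$Y_\emptyset\,\rho(T)\ge e^{-1/2}w(T)\ge w(T)/2.$$
The trial therefore returns $T$ with probability exactly $w(T)/(2Y_\emptyset)$. It succeeds with probability $Z/(2Y_\emptyset)>0.3$, and on success its output has distribution $\pi$.

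Removing the conditioning changes the output distribution by at most $hn^24^{-h}$. The total error is at most $0.7^h+hn^24^{-h}\le2n^2(0.7)^h$.

To compute $\pi$, enumerate the at most $2^L$ edge sets. To compute $\pi_h$, note that one run of POOL uses $\sigma=L^{O(1)}$ random bits, by Lemma 5. For each $F$, enumerate these bits to obtain the distribution of one run. It has at most $2^\sigma$ values. The median takes the same values, and its distribution function is a binomial tail in the distribution function of one run. So the distribution of $Y_F$ can be computed within the stated time.

One trial has at most $2^{\sigma n^2}n^n$ sequences of answers and choices. Enumerating them gives the probability $a(T)$ that a trial returns $T$. With $\bar a=\sum_Ta(T)$, the value $\pi_h(T)$ is $a(T)\sum_{i=0}^{h-1}(1-\bar a)^i$, plus $(1-\bar a)^h$ if $T$ is the fixed tree. All these rational numbers have $2^{L^{O(1)}}h^{O(1)}$ bits. ∎

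*Proof (of Theorem 1(a)).* We apply the mixture method of [18]. Let $\theta=2^{-L^d}$, where $d$ is a sufficiently large absolute constant. Choose $h=O(L^d)$ so that $2n^2(0.7)^h\le\theta2^{-L}$. Since $\pi(T)\ge2^{-L}$, Lemma 6 gives $\pi_h(T)\le(1+\theta)\pi(T)$ for all $T\in\Omega$. Hence
$$\pi^*=\frac{\pi-(1-\theta)\pi_h}{\theta}$$
is a probability distribution.

The sampler runs GROW with probability $1-\theta$. Otherwise it computes $\pi^*$ and samples from it. Its output has distribution $(1-\theta)\pi_h+\theta\pi^*=\pi$.

By Lemma 6, the second branch takes expected time $2^{L^{O(1)}}(h+\log(1/\theta))^{O(1)}$, with hidden constants independent of $d$. For $d$ large enough, this branch contributes only $L^{O(1)}$ to the overall expectation. The first branch contributes $\Phi(s)L^{O(1)}$. ∎

**Comparison.** It remains to verify the three particular bounds in Theorem 1. The choice $s=k$ stores only one-root forests and gives $\Phi(k)=3^k$. The choice $s=1$ gives $\Phi(1)=(1+k/2)2^kn^{\log_2k}$.

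Between these, take $\delta=\varepsilon^2/100$ and $s=\lceil\delta k\rceil$. Then
$$\sum_{j\le s}\binom kj\le(ek/s)^s\le ek\,(e/\delta)^{\delta k},$$
and $\delta\ln(e/\delta)\le2\sqrt\delta=\varepsilon/5\le\ln(1+\varepsilon/2)$. Therefore
$$\Phi(s)\le ek\,(2+\varepsilon)^k\,n^{7+2\log_2(1/\varepsilon)}.$$
This completes the proof of Theorem 1.

## V. Consequences for cascade reconstruction

The results of this section are analytic. We have not run experiments.

### A. Case study on a chain of cliques

Take nodes $v_0,\dots,v_m$. For each $i\ge1$, form a complete graph on $v_{i-1}$, $v_i$ and two new nodes. Let $w$ be the simple random walk on this graph, and set $X=\{v_0\}$ and $r=v_m$.

**Lemma 7.** *On this instance, any procedure that draws $M$ trees by LERW or TRIM and returns one of them is at total variation distance at least $1-(M+1)e^{-m/2312}$ from $\pi$.*

*Proof.* LERW is Wilson's algorithm with the terminals processed first, stopped once they are in the tree. For simple random walk, Wilson's algorithm returns a uniform spanning tree, whatever the order of the nodes [12]. So LERW and TRIM both return the path from $v_0$ to $v_m$ in a uniform spanning tree. The restrictions of this tree to the cliques are independent and uniform. The path thus uses each direct edge $(v_{i-1},v_i)$ independently with probability $3/6=34/68$.

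Under $\pi$, the crossings of the cliques are also independent. A clique has one crossing of length 1, two of length 2 and two of length 3, with relative weights $1$, $1/3$ and $1/9$ respectively. The direct edge therefore has probability $9/17=36/68$.

Consider the event that at least $35m/68$ direct edges are used. By Hoeffding's inequality, it has probability at least $1-e^{-m/2312}$ under $\pi$, and at most $e^{-m/2312}$ for each drawn tree. A union bound finishes the proof. ∎

The case $m=1$ is the four-node counterexample of the introduction.

### B. Sampling infection trees

The conclusion of [1] asks for a way to sample cascade trees directly, with probability proportional to $\prod p_{vu}$. Let
$$\lambda_u=\max\{1,p(u)\},\qquad \Lambda=\prod_{u\notin X\cup\{r\}}\lambda_u .$$

**Corollary 1.** *For rational $p$, the Random Infection Tree problem [1, Problem 2] can be solved exactly in expected time $\Lambda\,\Phi(s)L^{O(1)}$. Here $\Lambda=1$ whenever every node outside $X\cup\{r\}$ has weighted in-degree at most 1.*

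*Proof.* Apply Theorem 1 to $w(u,v)=p_{vu}/\lambda_u$. Accept the tree $T$ with probability $\prod_{u\notin V[T]}\lambda_u^{-1}\ge1/\Lambda$, where $V[T]$ is its node set, and repeat otherwise. An accepted tree has probability proportional to
$$w(T)\prod_{u\in V[T]\setminus\{r\}}\lambda_u=\prod_{(u,v)\in T}p_{vu}.\qquad∎$$

If $p(u)\le1$ for all $u$, the weights define a linear threshold model. In that model, the set eventually infected from $r$ is distributed as the set of nodes that reach $r$ under the random selections of Section IV-A, with $w(u,v)=p_{vu}$ [3].

**Corollary 2.** *Fix $\varepsilon>0$. In the linear threshold model with source $r$, condition on all nodes of $X$ being infected. The whole infected set can be sampled exactly in expected time $(2+\varepsilon)^k\,\mathrm{poly}(L)$. The conditional infection probability of any node can be estimated within relative error $\alpha$, with probability at least $7/8$, in time $(2+\varepsilon)^k\,\mathrm{poly}(L,1/\alpha)$.*

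*Proof.* The conditioning event is the disjoint union, over $T\in\Omega$, of the events that $T$ is selected. So sample $T$ from $\pi$, let the nodes with no outgoing edge in $T$ select independently, and return the nodes that reach $r$.

The conditional probability for a node $u$ is $Z(\{r\},X\cup\{u\})/Z(\{r\},X)$. It is zero if $u$ has no path to $r$. Otherwise, estimate both terms by Theorem 1(b) with relative error $\alpha/3$. ∎

## VI. Conclusion

Steiner trees of an arbitrary Markov chain can be sampled exactly in proportion to their weight, in expected time $(2+\varepsilon)^k$ times a polynomial. In particular, the expected time is polynomial for $k=O(\log n)$. A superpolynomial dependence on $k$ is necessary unless NP = RP.

We do not prove that the base 2 is optimal. By Lemma 1, a smaller base would give the same improvement for finding a minimum unweighted Steiner tree. It is also open whether time $2^kL^{O(1)}$, or polynomial space, can be achieved. Finally, we have not optimized the polynomial factors, and they would have to be reduced before the method could be used on large networks.
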